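# Exponential Lower Bounds for Entropic Optimal Transport with Exact Posterior Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sinkhorn algorithm and its optimisation-based relatives need few iterations under almost no assumptions, but each iteration updates a function on $\mathbb R^d$. We show that, in the worst case, no polynomial algorithm results even if an oracle solves the sampling and integration problems inside an iteration. The cost is quadratic and the regularisation is any $\varepsilon\in[0,1]$. A query specifies a weight function, and the oracle returns an exact sample from the reweighted marginal together with its approximate normalising constant.

Our first result has a standard Gaussian source and allows Gaussian weights of any mean and covariance. This covers the scores of a diffusion model and posterior sampling for every linear-Gaussian observation. We prove that $e^{\Omega(d)}$ queries are needed to estimate the optimal value to a small constant relative error, or to sample approximately from the optimal coupling or the Schrödinger bridge. This holds even for smooth targets with a polynomial Poincaré constant. Our second result allows arbitrary weights and has two unknown marginals. Here $e^{\Omega(\sqrt d)}$ queries are needed to estimate the value to a relative error of order $d^{-1/2}$. The normalising constants have relative error $e^{-\Theta(d)}$ and $e^{-\Theta(\sqrt d)}$ respectively, and neither result uses a complexity-theoretic assumption.

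## 1 Introduction

Let $\mu$ and $\nu$ be probability distributions on $\mathbb R^d$, let $\Pi(\mu,\nu)$ be the set of their couplings, and let $c(x,y)=\frac12|x-y|^2$. The entropic optimal transport (eOT) problem with regularisation $\varepsilon\ge0$ is

$$\mathrm{OT}_\varepsilon(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\iint c\,\mathrm d\pi+\varepsilon\cdot \mathrm d_{\mathrm{KL}}(\pi\,\|\,\mu\otimes\nu).\tag{1}$$

For $\varepsilon=0$ this is half the squared 2-Wasserstein distance. For $\varepsilon>0$, joining the endpoints of the optimal coupling by Brownian bridges gives the Schrödinger bridge from $\mu$ to $\nu$. The case of a Gaussian source is widely used in generative modelling (De Bortoli et al., 2021; Shi et al., 2023).

The standard method for (1) is the Sinkhorn algorithm (Cuturi, 2013). Viewing it as mirror descent gives a $\frac1N$ rate for the marginal error with essentially no conditions on $\mu$ and $\nu$ (Léger, 2021; Aubin-Frankowski et al., 2022). Srinivasan and Jiang (2025) develop this viewpoint into a family of methods, including kernelised, signed, accelerated and path-space variants. They also sketch implementations that use particles or only the score of $\nu$, and express the hope that practical methods will follow.

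These guarantees count exact updates of an entire potential function. An implementation must obtain what it needs from the marginals through finitely many operations. It is known that plain samples do not suffice in high dimension. However, much stronger access is natural here. A trained diffusion model supplies posterior means of $\nu$ at every noise level, and for the task of *sampling* from $\nu$ this gives polynomial guarantees under minimal assumptions (Chen et al., 2023; Benton et al., 2024). One may go further and grant a sampler for every conditional distribution that an update asks for. Does such access turn the assumption-free iteration bounds into polynomial algorithms for *transport*?

**Summary of contributions.** We answer this question negatively in two oracle models. In both, the algorithm may be adaptive and randomised, and its computation is unlimited.

In Theorem 1, the source is standard Gaussian and the algorithm can sample exactly from $\nu$ reweighted by any Gaussian function. We show that $e^{\Omega(d)}$ queries are needed to approximate either the value or the coupling. For the value, $e^{O(d)}$ plain samples suffice (Proposition 1). Thus a perfect diffusion model, together with a perfect sampler for all linear inverse problems, can improve at most the constant in the worst-case exponent.

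In Theorem 2, the algorithm can reweight either marginal by any function whatsoever, and both marginals are unknown. We show that $e^{\Omega(\sqrt d)}$ queries are needed on instances that the exact Sinkhorn algorithm solves in polynomially many iterations.

Both results follow from one indistinguishability lemma, given in Section 3. They are worst-case statements. The hard marginals are not log-concave, and the constants in Theorem 1 are very poor.

## 2 Background

**Notation.** We write $\gamma$ for the standard normal distribution and its density, and $\gamma_d=\gamma^{\otimes d}$. For a finite measure $\kappa$, we write $\kappa(g)=\int g\,\mathrm d\kappa$, $|\kappa|=\kappa(1)$ and $\hat\kappa=\kappa/|\kappa|$. The $p$-Wasserstein distance is $W_p$. Asymptotic notation refers to $d\to\infty$, and "with high probability" means with probability $1-o(1)$. A distribution $\nu$ has Poincaré constant $C$ if $\mathrm{Var}_\nu f\le C\int|\nabla f|^2\mathrm d\nu$ for all smooth $f$.

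### 2.1 The eOT problem and the oracle

Let $\pi_\varepsilon$ be an optimiser of (1). For $\varepsilon\in[0,1]$,

$$\mathrm{OT}_0(\mu,\nu)\le\pi_\varepsilon(c)\le\mathrm{OT}_\varepsilon(\mu,\nu)\le\mathrm{OT}_1(\mu,\nu).\tag{2}$$

Methods based on the semi-dual problem maintain a potential $\phi$. They use its transform and the associated conditional distribution,

$$\phi^+(x)=\log\int e^{\phi(y)-c(x,y)/\varepsilon}\,\mathrm d\nu(y),\qquad \pi_\phi(\mathrm dy\mid x)\propto e^{\phi(y)-c(x,y)/\varepsilon}\,\nu(\mathrm dy),$$

along with the corresponding objects for $\mu$. The following oracle provides both.

**Definition 1.** A *$\tau$-oracle* for $\nu$ takes a positive, $\nu$-integrable weight $g$. It returns a fresh exact sample from $g\nu/\nu(g)$, and a possibly random number $\widehat Z$ with $|\widehat Z/\nu(g)-1|\le\tau$.

An algorithm must succeed with every $\tau$-oracle. We call $g$ a *Gaussian weight* if

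$$g(y)\propto\exp\big(-\tfrac12\langle y,Qy\rangle+\langle\theta,y\rangle\big),\qquad Q\succeq0,\ \theta\in\mathbb R^d.$$

No bound is placed on $Q$ or $\theta$. Gaussian weights include the likelihood of every linear observation with Gaussian noise, and the class is invariant under affine changes of variables.

They also give the scores of a diffusion model. By Tweedie's formula, the score of $\nu_t=\nu*\mathcal N(0,t\mathrm I)$ at $x$ is $(\mathbb E[Y\mid x]-x)/t$, where the posterior uses the weight $e^{-|x-y|^2/2t}$. Averaging $s$ oracle samples estimates it with mean squared error at most $d/(ts)$ under $\nu_t$. An exponential lower bound for Gaussian weights therefore also applies to algorithms that use exponentially accurate scores.

### 2.2 Related work

Iteration bounds for the Sinkhorn algorithm are well developed. See Dvurechensky et al. (2018) and Wang (2026) for finite spaces, and Chiarini et al. (2024) for continuous spaces. Path-space mirror descent is studied by Karimi et al. (2024), Srinivasan and Jiang (2025) and Koshizuka et al. (2026). Conforti et al. (2023) propose Langevin dynamics for sampling $\pi_\varepsilon$, with a drift that contains conditional expectations. Our results do not conflict with these analyses, because they concern the information needed to carry out the updates.

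Dimension-dependent lower bounds for estimating transport costs from independent samples appear in Do Ba et al. (2011) and Niles-Weed and Rigollet (2022). Taşkesen et al. (2023) prove #P-hardness of semi-discrete transport at high precision. The closest result for diffusion models is that of Gupta et al. (2024), who show under a cryptographic assumption that accurate scores do not suffice for linear-Gaussian posterior sampling. Theorem 1 grants such posterior sampling for free, and shows unconditionally that transport is still hard.

With arbitrary weights, Definition 1 is a weighted version of the conditional sampling model (Chakraborty et al., 2013; Canonne et al., 2015), supplemented with probability evaluation. This access is powerful. Samples and evaluations already give the total variation distance between two unknown distributions with a number of queries independent of the domain size (Canonne and Rubinfeld, 2014). Chakraborty et al. construct a property that remains hard to test with conditional samples. We are not aware of an earlier superpolynomial bound for quadratic transport in either of our models.

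Two ideas in our proofs are borrowed. Comparing a one-to-one ensemble with a many-to-one ensemble is standard in collision lower bounds. Hiding a useful neighbour behind many decoys of small total mass goes back to the lower bound of Parnas and Ron (2007) for sublinear graph algorithms.

## 3 A general method for lower bounds

We build targets whose mass is either spread evenly over a family of cells, or concentrated on a random subfamily. The transport cost will distinguish these cases, and the oracle will not.

Fix a finite set $\mathcal F$ of *cells*. Each cell $F$ has a mass $\rho_F>0$ and a probability distribution $U_F$. Fix also probability distributions $\rho\ge\sum_F\rho_FU_F$ and $\bar\rho$.

For an integer $L\ge1$, the ensemble $\mathfrak E_L$ is defined as follows. Each cell is independently *occupied* with probability $1/L$. An occupied cell $F$ receives a list $\mathcal C_F$ of $L$ independent *codewords* drawn from $U_F$, and the other cells receive none. We set

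$$\kappa=\sum_{F\in\mathcal F}\rho_F\sum_{y\in\mathcal C_F}\delta_y,\qquad \nu_\kappa=\frac{\kappa+(\rho+\bar\rho)/d}{|\kappa|+2/d}.\tag{3}$$

Under $\mathfrak E_1$, every cell has exactly one codeword. The following is immediate from independence across cells.

**Fact 1.** If $|f|\le1$ on the supports of the $U_F$, then under $\mathfrak E_L$ the variable $\kappa(f)$ has mean $\sum_F\rho_FU_F(f)$ and variance at most $L\max_F\rho_F$.

The background $(\rho+\bar\rho)/d$ has little effect on the transport cost. Its purpose is to dominate any query that is aimed at a single cell. We say that $g$ is *$(M,a)$-masked* if

$$\int\min\Big\{1,\ \frac{M\rho_F\,g(y)}{\bar\rho(g)}\Big\}\,\mathrm dU_F(y)\le a\qquad\text{for every }F\in\mathcal F.\tag{4}$$

A masked query may return many codewords, but it is unlikely to return one from any prescribed cell.

**Lemma 1.** Let $n\ge1$ and $\tau\in(0,1)$. There is a memoryless $\tau$-oracle for each $\nu_\kappa$ with the following property. Suppose that an algorithm makes at most $q$ queries, and that these are $(nd,a)$-masked whatever answers it receives. Then the total variation distance between the laws of its output under $\mathfrak E_1$ and $\mathfrak E_L$ is at most

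$$2q^2ndLa+\frac{32q}{\tau^2n}+\sum_{\ell\in\{1,L\}}\mathbb P_{\mathfrak E_\ell}\Big(\big||\kappa|-1\big|>\frac\tau4\Big).$$

The proof is given in Appendix A.1.

## 4 A lower bound for a Gaussian source

Let $\mathcal N_d(C)$ be the class of distributions $\nu$ on $\mathbb R^d$ such that

1. $\nu$ is the convolution of a sub-Gaussian distribution with $\gamma_d$;
2. $\int|y|^4\,\mathrm d\nu\le Cd^2$;
3. $\nu$ has Poincaré constant at most $Cd^3$.

**Theorem 1.** There are universal constants $\alpha,C>0$ such that the following holds for all large $d$ and all $\varepsilon\in[0,1]$. Consider an algorithm that queries an $e^{-\alpha d}$-oracle for $\nu$ with Gaussian weights. It needs more than $e^{\alpha d}$ queries in the worst case to perform either of the following tasks for every $\nu\in\mathcal N_d(C)$.

**(a)** Estimate $\mathrm{OT}_\varepsilon(\gamma_d,\nu)$ to within $d$, with probability at least $\frac23$.

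**(b)** Output a pair whose law is within $\alpha\sqrt d$ of $\pi_\varepsilon$ in $W_1$, or within $\alpha$ of $\pi_\varepsilon$ in total variation.

The value is $O(d)$ on this class, so (a) rules out a small constant relative error. Part (b) also covers simulating the Schrödinger bridge and evaluating the optimal map at a Gaussian point, since each produces a sample from $\pi_\varepsilon$. We give the proof in Appendix A.2.

### 4.1 The construction

Let $I_k=[k+\frac13,k+\frac23]$ for $k\in\mathbb Z$. Define two probability vectors on $\mathbb Z$ by

$$w_k=\frac{\gamma(k)}{z},\quad z=\sum_{l}\gamma(l)\in[1,2];\qquad u_k=\frac{\min_{I_k}\gamma}{\sum_l\min_{I_l}\gamma}.$$

The last denominator is at least $2\gamma(\frac23)>\frac12$, so $u_k\le2\gamma(y)$ for $y\in I_k$. For a small constant $p\le\frac16$, let

$$\rho_1=(1-p)\sum_kw_k\delta_k+p\sum_ku_k\,\mathrm{Unif}(I_k),\qquad \bar\rho_1=(1-p)\sum_kw_k\delta_k+p\,\gamma,$$

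and put $\rho=\rho_1^{\otimes d}$ and $\bar\rho=\bar\rho_1^{\otimes d}$.

A *box* is a product $F=F_1\times\dots\times F_d$ in which each factor is an integer singleton or one of the intervals $I_k$. Let $m(F)$ be the number of interval factors, let $\rho_F=\rho(F)$, and let $U_F$ be uniform on $F$. The cells are the boxes with $m(F)\ge pd/2$ that lie in the centred ball of radius $2\sqrt d$.

Boxes have diameter at most $\sqrt d/3$, and $\rho_1$ has Gaussian tails and second moment below $2$. Chernoff's bound therefore gives a constant $\alpha_0(p)>0$ for which the first inequality below holds for large $d$. The second holds because every one-dimensional factor has mass below $\frac12$.

$$\sum_{F\in\mathcal F}\rho_F\ge1-e^{-\alpha_0d},\qquad \max_F\rho_F\le2^{-d}.\tag{5}$$

The key observation is that no Gaussian weight can isolate a box. A narrow weight covers only a tiny part of the box, and so misses its codewords. A wide weight reaches the neighbouring integers, which carry about $1/p$ times more mass per coordinate. The next lemma captures both effects for all covariances at once.

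**Lemma 2.** For every Gaussian weight $g$ and every box $F$,

$$\rho_F\Big(\int\sqrt g\,\mathrm dU_F\Big)^2\le\zeta(p)^{m(F)}\,\bar\rho(g),\qquad \zeta(p):=\max\Big\{\frac{46}{\sqrt{\log(1/p)}},\,1100\sqrt p\Big\}.$$

Transport, in contrast, is sensitive to which boxes are occupied. Let $T$ be the monotone map from $\gamma$ to $\rho_1$, let $V(x)=\int_0^xT$, and let $V^*$ be its convex conjugate. Define the excess cost

$$D(x,y)=\sum_{i=1}^d\big\{V(x_i)+V^*(y_i)-x_iy_i\big\}\ge0,\qquad \Delta(\kappa)=\inf_{\pi\in\Pi(\gamma_d,\hat\kappa)}\pi(D).$$

**Lemma 3.** There are universal constants $C_1,r>0$ such that the following holds for every fixed $p\le\min\{\frac16,\frac1{10r}\}$ and $L=\lceil e^{rpd}\rceil$. Under $\mathfrak E_1$, we have $\Delta(\kappa)\le C_1p^2d+o(1)$. Under $\mathfrak E_L$, we have $\Delta(\kappa)\ge(C_1+2)p^2d$ with high probability.

It matters that $r$ does not depend on $p$. We can therefore fix $p$ as in Lemma 3 and small enough that

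$$\zeta(p)\le e^{-4(r+1)}.\tag{6}$$

Finally, we rescale and smooth. The hard target is

$$\nu=\mathrm{Law}(R\,A\,Y+\xi),\qquad Y\sim\nu_\kappa,\quad \xi\sim\gamma_d.\tag{7}$$

Here $R$ is a large constant, $\mathbb P(A=j/d)=d^{-2}$ for $0\le j<d$, and $\mathbb P(A=1)=1-1/d$. The three variables are independent. The factor $A$ connects every codeword to the origin, which gives the Poincaré inequality.

**Lemma 4.** There are universal constants $R,C$ and deterministic numbers $\theta_d$ such that the following holds for large $d$. The target (7) always belongs to $\mathcal N_d(C)$. Moreover, with high probability,

$$\mathrm{OT}_1(\gamma_d,\nu)\le\theta_d-4d\ \text{ under }\mathfrak E_1,\qquad \mathrm{OT}_0(\gamma_d,\nu)\ge\theta_d+4d\ \text{ under }\mathfrak E_L.$$

### 4.2 Additional remarks on Theorem 1

For the value, the exponent in Theorem 1 has the right order. This follows from a standard covering argument, which we include in Appendix A.2.

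**Proposition 1.** For every $C$ there is a $C'$ such that $e^{C'd}$ independent samples from $\nu\in\mathcal N_d(C)$ suffice for task (a).

For $\varepsilon=1$, the bound of Léger (2021) shows that $N$ exact Sinkhorn iterations reduce the KL divergence between the second marginal and $\nu$ to $O(d/N)$ on this class. Our oracle evaluates the first transform $\phi^+$, with $\phi=0$, at any point. It also does so for every concave quadratic $\phi$. The obstruction lies in the non-quadratic potentials that arise afterwards.

## 5 Extension to arbitrary weights

One might hope to avoid Theorem 1 by allowing richer potentials. We now allow all of them.

**Theorem 2.** There is a universal constant $\alpha>0$ such that the following holds for all large $d$ and all $\varepsilon\in[0,1]$. There are sets $\mathcal X,\mathcal Y\subset\mathbb R^d$, each of size $e^{O(d)}$ and contained in the centred ball of radius $4d^{3/4}$, with the following property. Consider an algorithm that queries $e^{-\alpha\sqrt d}$-oracles for $\mu$ and for $\nu$ with arbitrary positive weights. Suppose that it estimates $\mathrm{OT}_\varepsilon(\mu,\nu)$ to within $d$, with probability at least $\frac23$, for all $\mu$ on $\mathcal X$ and $\nu$ on $\mathcal Y$. Then it needs more than $e^{\alpha\sqrt d}$ queries in the worst case.

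The costs here are $O(d^{3/2})$, and all atoms of the hard marginals have mass at least $e^{-O(d)}$. For $\varepsilon=1$, the exact Sinkhorn algorithm therefore reaches this accuracy in polynomially many iterations (Dvurechensky et al., 2018). The oracle can evaluate any one of those updates at any point, provided that the current potential is known as a function. Theorem 2 shows that no polynomial collection of such evaluations and samples can replace the full updates, however they are interpolated.

**The construction.** Let $k=\lfloor\sqrt{d/200}\rfloor$ and $K=4^k$. Applying Hoeffding's inequality and a union bound to random sign vectors gives $e_1,\dots,e_K\in\mathbb R^{200k}$ with

$$|e_s|^2=60d,\qquad|\langle e_s,e_t\rangle|\le10d\quad(s\ne t).\tag{8}$$

Points of $\mathcal X$ consist of $k$ blocks, each of the form $e_s$. Points of $\mathcal Y$ consist of $k$ blocks, each of the form $e_s+e_t$ with $s\neq t$. We pad both with zeros. Their squared norms are at most $140kd\le16d^{3/2}$. We identify $\mathcal X$ with $[K]^k$, and let $\bar\rho$ be uniform on $\mathcal Y$.

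Choose independent uniform subsets $B_1,\dots,B_k\subset[K]$ of size $K/4$. The cells are the points $x\in\mathcal X$ with $x_j\notin B_j$ for all $j$, and $\mu$ is uniform on them. Thus $\rho_x=(3K/4)^{-k}$. A draw from $U_x$ has blocks $e_{x_j}+e_{t_j}$, where the $t_j$ are independent and uniform on $B_j$. We take $\rho=\sum_x\rho_xU_x$, $L=2$ and $\nu=\nu_\kappa$.

An algorithm that knew $B=(B_1,\dots,B_k)$ could isolate a cell. But $B$ is exponentially long, and each answer will carry only $O(d)$ bits. The next lemma has a failure probability small enough for a union bound over all possible sequences of answers.

**Lemma 5.** Fix a weight $g$ and $M\ge1$. The probability over $B$ that $g$ is not $(M,\,2M(2/3)^k)$-masked is at most $K^k\exp\big(-(16/9)^k/(8k)\big)$.

We prove Lemma 5 and Theorem 2 in Appendix A.3.

## 6 Conclusion

Assumption-free iteration bounds for entropic optimal transport do not yield assumption-free polynomial algorithms, even with exact posterior samplers. In particular, the guarantees that accurate scores provide for diffusion models do not extend to Schrödinger bridges under the same assumptions. A polynomial guarantee must use more structure than smoothness and a polynomial Poincaré constant, or a stronger form of access.

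Our two theorems leave one natural case open, namely a Gaussian source together with arbitrary weights. We also do not know whether Theorem 2 can be improved to $e^{\Omega(d)}$ queries at constant relative error.

## A Proofs

### A.1 Proof of Lemma 1

**The oracle.** Let $\beta=(\rho+\bar\rho)/d$. On a query $g$, draw a Poisson point process with intensity $n\,g\,(\kappa+\beta)/\beta(g)$. Let $N$ be its number of points, counted with multiplicity. The *ideal answer* consists of a uniformly chosen point of the process and the number

$$\widehat Z=\frac{N\,\beta(g)}{n\,(1+2/d)}.$$

Given $N$, the points are independent samples from $g\nu_\kappa/\nu_\kappa(g)$. Also $\mathbb EN\ge n$, and

$$\frac{\widehat Z}{\nu_\kappa(g)}=\frac N{\mathbb EN}\cdot\frac{|\kappa|+2/d}{1+2/d}.$$

The oracle returns the ideal answer if this ratio is within $\tau$ of $1$. Otherwise it returns $\nu_\kappa(g)$ and a fresh sample. For fixed $\kappa$ and $g$ this decision depends only on $N$, so we have defined a $\tau$-oracle.

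By Chebyshev's inequality, $|N/\mathbb EN-1|>\tau/4$ has probability at most $16/(\tau^2n)$. If this event does not occur and $||\kappa|-1|\le\tau/4$, the answer is ideal. The last two terms in the lemma therefore pay for replacing the oracle by ideal answers in both ensembles. If $N=0$ in the ideal experiment, we stop the algorithm.

**The likelihood ratio.** Points drawn from $\beta$ can be generated without knowing $\kappa$. We treat the randomness used for them, and for choosing a point of the process, as part of the algorithm's random seed. We fix this seed. What remains is that, at step $t$, each codeword $y\in\mathcal C_F$ is hit an independent Poisson number of times, with mean

$$h_{t,F}(y)=\frac{n\rho_Fg_t(y)}{\beta(g_t)}\le\frac{nd\,\rho_Fg_t(y)}{\bar\rho(g_t)}.$$

Let the *transcript* list the cell, position and hit counts of every codeword that is hit at least once. Distinct codewords are listed separately, even if their positions coincide. The transcript determines the queries and the output. By (4),

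$$a_F:=\int\Big(1-e^{-\sum_th_{t,F}}\Big)\mathrm dU_F\le\sum_t\int\min\{1,h_{t,F}\}\,\mathrm dU_F\le qa.$$

We may assume $qa\le\frac12$, since otherwise the lemma is trivial.

Each query is determined by the earlier hits, so the likelihood of a transcript is a product over cells. Only two kinds of cell occur under $\mathfrak E_1$.

- A cell with no listed codeword contributes $1-a_F$ under $\mathfrak E_1$. Under $\mathfrak E_L$ it contributes $1-\frac1L+\frac1L(1-a_F)^L$, which is at least $1-a_F$ by Bernoulli's inequality.
- A cell with one listed codeword contributes, under $\mathfrak E_1$, the factor $U_F(\mathrm dy)$ times the probability of its hit counts. Under $\mathfrak E_L$ this is multiplied by $\frac1L\cdot L\cdot(1-a_F)^{L-1}$.

Let $H$ be the number of listed codewords. On transcripts arising under $\mathfrak E_1$, the likelihood ratio is at least $(1-qa)^{LH}\ge1-qaLH$. The total variation distance is thus at most $qaL\cdot\mathbb E_{\mathfrak E_1}H$.

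Under $\mathfrak E_1$, and given the past, a codeword of $F$ that has not yet been hit has density at most $1/(1-qa)\le2$ with respect to $U_F$. The expected number of codewords first hit at step $t$ is therefore at most

$$2\sum_F\int h_{t,F}\,\mathrm dU_F\le\frac{2n\rho(g_t)}{\beta(g_t)}\le2nd.$$

Hence $\mathbb E_{\mathfrak E_1}H\le2qnd$, which gives the first term. ∎

### A.2 Proofs for the statements in Section 4

#### A.2.1 Proof of Lemma 2

Let $S$ be the set of interval coordinates of $F$, and let $m=|S|$. Fix the other coordinates at their integer values $k_i$, and regard $g$ as a function on $\mathbb R^S$. These fixed values have mass $\omega=\prod_{i\notin S}(1-p)w_{k_i}$ under both $\rho$ and $\bar\rho$.

Write $g\,\gamma^{\otimes S}=G\,h$, where $G>0$ and $h$ is a Gaussian probability density. Its covariance is $(\mathrm I+Q_{SS})^{-1}\preceq\mathrm I$. Factor $h$ into successive conditional densities:

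$$h(y)=\prod_{j=1}^m\mathcal N\big(y_j;\,b_j(y_1,\dots,y_{j-1}),\,v_j\big).$$

The variances $v_j\in(0,1]$ do not depend on $y$.

We have $\bar\rho_1=\gamma\cdot\sigma$, where $\sigma=p\,\mathrm{Leb}+\frac{1-p}z\sum_k\delta_k$ and $\frac{1-p}{z}\ge\frac14$. Every real $b$ is within $\frac12$ of an integer. So for $v\le1$,

$$\int\mathcal N(y;b,v)\,\mathrm d\sigma(y)\ge p+\tfrac1{12}e^{-1/(8v)}.$$

Integrating out $y_m,y_{m-1},\dots,y_1$ in turn gives

$$\bar\rho(g)\ge\omega\,G\prod_{j=1}^m\Big(p+\tfrac1{12}e^{-1/(8v_j)}\Big).\tag{9}$$

For $y\in F$, the bound $u_k\le2\gamma(y_i)$ gives $\rho_F\,g(y)\le\omega\,G\,(2p)^mh(y)$. The density of $U_F$ is $3^m$, and integrating in the same order gives $\int_{\mathbb R^S}\sqrt h=\prod_j(8\pi v_j)^{1/4}$. Combining these facts with (9),

$$\frac{\rho_F\big(\int\sqrt g\,\mathrm dU_F\big)^2}{\bar\rho(g)}\le\prod_{j=1}^m\frac{18\sqrt{8\pi v_j}\;p}{p+\frac1{12}e^{-1/(8v_j)}}.$$

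Note that $18\sqrt{8\pi}\le91$. If $v_j\le1/(4\log(1/p))$, the $j$th factor is at most $91\sqrt{v_j}\le46/\sqrt{\log(1/p)}$. Otherwise $e^{-1/(8v_j)}\ge\sqrt p$, and the factor is at most $1092\sqrt p$. ∎

#### A.2.2 Proof of Lemma 3

In this proof, all constants denoted by $C$, with or without a subscript, are independent of $p$.

**One-dimensional estimates.** The distribution $\rho_1$ is symmetric. Its tail at $y\ge0$ lies between $e^{-y^2}/C$ and $Ce^{-y^2/4}$. Comparing with Gaussian tails gives

$$|x|/C-C\le|T(x)|\le C(1+|x|),\qquad |V(x)|+|V^*(x)|\le C(1+x^2).\tag{10}$$

Let $f$ range over the sets $\{k\}$ and $I_k$, and let $J_f=T^{-1}(f)$. These intervals partition $\mathbb R$, and $\gamma(J_f)=\rho_1(f)$. For $y\in f$, choose $x_y$ in the closure of $J_f$ with $y\in\partial V(x_y)$. Then

$$D_1(x,y):=V(x)+V^*(y)-xy=\int_{x_y}^x(T(t)-y)\,\mathrm dt.$$

The map $T$ is monotone, and distinct sets $f$ are at least $\frac13$ apart. Hence, for $y\in f$,

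$$D_1(x,y)\le|J_f|\,\mathrm{diam}(f)\ \text{ if }x\in J_f,\qquad D_1(x,y)\ge\tfrac13\,\mathrm{dist}(x,J_f)\ \text{ for all }x.\tag{11}$$

**The ensemble $\mathfrak E_1$.** Let $x\in J_{I_k}$. The Gaussian masses to the left and right of $x$ are at least $(1-p)w_k$ and $(1-p)w_{k+1}$. The Gaussian density at $x$ is at least half the smaller of these two masses. Therefore $|J_{I_k}|\le4pu_k/\min\{w_k,w_{k+1}\}$, and

$$\sum_f\rho_1(f)\,|J_f|\,\mathrm{diam}(f)\le\frac43p^2\sum_k\frac{u_k^2}{\min\{w_k,w_{k+1}\}}=:C_1p^2.$$

The series converges because its terms are $e^{-k^2/2+O(|k|+1)}$.

Draw $X\sim\gamma_d$. If $(T(X_i))_{i\le d}$ lies in a cell, let $Y$ be the codeword of that cell. Otherwise draw $Y$ independently from $\hat\kappa$. Then $Y\sim\hat\kappa$. By (11), the first case contributes at most $C_1p^2d$ to $\mathbb ED(X,Y)$. By (5), (10) and the Cauchy–Schwarz inequality, the second contributes $o(1)$.

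**The ensemble $\mathfrak E_L$.** Use $\gamma(b\pm t)\le e^{-|b|+t}$ at each endpoint $b$ of each $J_f$. Since $p\le\frac16$,

$$\mathbb E\sum_fe^{-\mathrm{dist}(X_1,J_f)/(3p)}\le1+\sum_f\sum_{b\in\partial J_f}e^{-|b|}\int_0^\infty e^{-t/(3p)+t}\,\mathrm dt\le1+C_2p.$$

Here the integral is at most $6p$. The double sum is bounded by a constant, because (10) forces $|b|\ge|k|/C-C$ when $f$ is $\{k\}$ or $I_k$.

Let $s=2C_1+4$ and $r=s+C_2+1$. Call a box $F$ *close* to $x$ if $\frac13\sum_i\mathrm{dist}(x_i,J_{F_i})\le sp^2d$. By independence of the coordinates, the expected number of boxes close to $X$ is at most

$$e^{spd}(1+C_2p)^d\le e^{(r-1)pd}.$$

Each box is occupied with probability at most $1/L\le e^{-rpd}$. So the set of $x$ that are close to an occupied box has expected Gaussian measure at most $e^{-pd}$. With high probability its measure is at most $\frac12$. Also $\kappa\ne0$ with high probability, by Fact 1 and (5).

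For $x$ outside this set, (11) gives $D(x,y)>sp^2d$ for every codeword $y$. Hence $\Delta(\kappa)\ge sp^2d/2=(C_1+2)p^2d$. ∎

#### A.2.3 Proof of Lemma 4

Fix $R\ge2$ with $2Rp^2\ge14+\frac12\log R$. Implied constants may depend on $R$.

**The unregularised value.** Since $rp\le\frac1{10}$, (5) gives $L\max_F\rho_F\le2e^{-d/2}$. Apply Fact 1 to the functions $1$, $|y|^2$ and $\sum_iV^*(y_i)$, which are $O(d)$ on the cells. With high probability in either ensemble, their integrals under $\kappa$ and $\hat\kappa$ are within $o(1)$ of their integrals under $\rho$. We work on this event.

Let $\mathrm{Cor}(\lambda)=\sup_{\pi\in\Pi(\gamma_d,\lambda)}\int\langle x,y\rangle\,\mathrm d\pi$. This functional is $\sqrt d$-Lipschitz in $W_2$. By the definition of $D$,

$$\mathrm{Cor}(\hat\kappa)=d\,\gamma(V)+d\,\rho_1(V^*)-\Delta(\kappa)+o(1).$$

The background in (3) and the event $A\ne1$ each have probability $O(1/d)$, and all second moments are $O(d)$. Thus $\nu$ is within $\sqrt d+O(1)$ in $W_2$ of the dilation of $\hat\kappa$ by $R$. Its second moment is $d+R^2\rho(|y|^2)+O(1)$. Since $\mathrm{OT}_0(\gamma_d,\nu)=\frac12(d+\nu(|y|^2))-\mathrm{Cor}(\nu)$, there is a deterministic $\theta'_d$ with

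$$\big|\mathrm{OT}_0(\gamma_d,\nu)-\theta'_d-R\,\Delta(\kappa)\big|\le d+o(d).\tag{12}$$

**The entropy term.** Let $(X,Y')$ be optimal for $\mathrm{OT}_0(\gamma_d,\nu)$. Put $X'=\sqrt{1-1/R}\,X+\xi'/\sqrt R$, with an independent $\xi'\sim\gamma_d$. Then $(X',Y')$ is a coupling of $\gamma_d$ and $\nu$.

Its transport cost exceeds $\mathrm{OT}_0$ by at most $\mathrm{Cor}(\nu)/R\le3d$, because $\nu(|y|^2)\le9R^2d$. By data processing, its mutual information is at most that of $(X',X)$, which is $\frac d2\log R$. Hence

$$\mathrm{OT}_1(\gamma_d,\nu)\le\mathrm{OT}_0(\gamma_d,\nu)+\big(3+\tfrac12\log R\big)d.$$

Combine this with (12) and Lemma 3. The lower bound on $\mathrm{OT}_0$ under $\mathfrak E_L$ exceeds the upper bound on $\mathrm{OT}_1$ under $\mathfrak E_1$ by

$$\big(2Rp^2-5-\tfrac12\log R\big)d-o(d)\ge8d.$$

We take $\theta_d$ to be the midpoint of these two bounds.

**Membership of $\mathcal N_d(C)$.** The first two conditions hold because codewords have norm at most $2\sqrt d$, while $\rho$ and $\bar\rho$ are products of distributions with Gaussian tails.

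For the third, let $\lambda$ be $\rho$, $\bar\rho$, or the point mass at a codeword. Let $P_{\lambda,j}$ be the law of $R(j/d)Y+\xi$ with $Y\sim\lambda$. Then $\nu$ is a mixture of the $P_{\lambda,j}$, and $P_{\lambda,0}=\gamma_d$ for every $\lambda$.

We claim that each $P_{\lambda,j}$ has Poincaré constant at most some $C_3=C_3(R)$. This is clear when $\lambda$ is a point mass. In the other cases, each coordinate of $Y$ has law $\gamma\cdot\sigma$, where $\sigma$ gives every interval $[k,k+1)$ a mass in $[\frac14,2]$. For $s\in[0,R]$, the density of $sY_1+\xi_1$ at $t$ is

$$\mathcal N(t;0,1+s^2)\int\mathcal N\Big(y;\frac{st}{1+s^2},\frac1{1+s^2}\Big)\mathrm d\sigma(y).$$

The integral lies between two positive constants that depend only on $R$. A bounded change of density multiplies a Poincaré constant by at most the ratio of its bounds, and the Poincaré constant of a product is the largest constant of a factor (Bakry et al., 2014). This proves the claim.

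Joint convexity of the $\chi^2$ divergence gives, for large $d$,

$$\chi^2(P_{\lambda,j+1}\,\|\,P_{\lambda,j})\le\mathbb E_{Y\sim\lambda}\,e^{R^2|Y|^2/d^2}-1\le1.$$

Therefore $(P_{\lambda,j+1}(f)-P_{\lambda,j}(f))^2\le\mathrm{Var}_{P_{\lambda,j}}f\le C_3P_{\lambda,j}(|\nabla f|^2)$. Telescoping from $j=0$ and applying the Cauchy–Schwarz inequality,

$$\int\big(f-\gamma_d(f)\big)^2\mathrm dP_{\lambda,j}\le C_3\,P_{\lambda,j}(|\nabla f|^2)+C_3\,d\sum_{i<d}P_{\lambda,i}(|\nabla f|^2).$$

Average over $\lambda$ and $j$, and recall that $\mathbb P(A=i/d)=d^{-2}$ for $i<d$. This gives $\mathrm{Var}_\nu f\le C_3(1+d^3)\,\nu(|\nabla f|^2)$. ∎

#### A.2.4 Proof of Theorem 1

Let $g$ be a Gaussian weight, and define

$$\bar g=\sum_{j=0}^dg_j,\qquad g_j(y)=\mathbb P(A=j/d)\;\mathbb E\,g\big(R(j/d)y+\xi\big).$$

Each $g_j$ is a Gaussian weight, and $\nu(g)=\nu_\kappa(\bar g)$.

We obtain a $\tau$-oracle for $\nu$ as follows. Submit $\bar g$ to the oracle of Lemma 1, and receive $(Y,\widehat Z)$. Draw $(A,\xi)$ from its prior reweighted by $g(RAY+\xi)$, and return $(RAY+\xi,\widehat Z)$. This last step does not use $\kappa$.

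By $\sqrt{\bar g}\le\sum_j\sqrt{g_j}$, the Cauchy–Schwarz inequality and Lemma 2, every cell satisfies

$$\rho_F\Big(\int\sqrt{\bar g}\,\mathrm dU_F\Big)^2\le(d+1)\,\zeta(p)^{pd/2}\,\bar\rho(\bar g).$$

Since $\min\{1,t\}\le\sqrt t$, it follows from (6) that $\bar g$ is $(nd,a)$-masked with $a=2d\sqrt n\,e^{-(r+1)pd}$.

Take $n=e^{pd/2}$, $\tau=e^{-\alpha d}$ and $q\le de^{\alpha d}$, where $\alpha<\min\{p/10,\alpha_0\}$. The first two terms of Lemma 1 are at most

$$8d^4e^{(2\alpha-p/4)d}+32d\,e^{(3\alpha-p/2)d}=o(1).$$

The last term is $o(1)$ by Fact 1 and (5). So no algorithm with $de^{\alpha d}$ queries distinguishes the ensembles with constant advantage.

**Part (a).** By Lemma 4 and (2), comparing the estimate with $\theta_d$ would identify the ensemble with probability at least $\frac23-o(1)$. This is a contradiction.

**Part (b).** On $\mathcal N_d(C)$ we have $\pi_\varepsilon(c^2)\le C_4d^2$ for a constant $C_4$. Put $f=\min\{c,C_4d\}$. Then

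$$0\le\pi_\varepsilon(c-f)\le\frac{\pi_\varepsilon(c^2)}{C_4d}\le d.$$

The function $f$ takes values in $[0,C_4d]$ and is $2\sqrt{C_4d}$-Lipschitz. After decreasing $\alpha$ if necessary, either guarantee in (b) implies that its mean under the output law is within $d$ of $\pi_\varepsilon(f)$.

The average of $f$ over $d$ independent runs has standard deviation $O(\sqrt d)$. With high probability it is therefore within $3d$ of $\pi_\varepsilon(c)$. By Lemma 4 and (2), this again identifies the ensemble. ∎

#### A.2.5 Proof of Proposition 1

Composing a coupling with an optimal transport from $\nu$ to $\nu'$ does not increase its mutual information. Hence, as in Eckstein and Nutz (2022),

$$|\mathrm{OT}_\varepsilon(\gamma_d,\nu)-\mathrm{OT}_\varepsilon(\gamma_d,\nu')|\le O(\sqrt d)\,W_2(\nu,\nu')$$

whenever both second moments are $O(d)$.

For a small constant $\eta$, take an $\eta\sqrt d$-net of the ball of radius $\sqrt d/\eta$ with at most $(3/\eta^2)^d$ points. Round points of the ball to the net, and send all other points to the origin. The fourth-moment bound shows that this moves $\nu$ by $O(\eta\sqrt d)$ in $W_2$.

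With $e^{C'd}$ samples, the empirical law of the rounded points is within $\eta^4$ of their true law in total variation, with probability at least $\frac23$. It is then within $2\eta\sqrt d$ in $W_2$. Computing the value for this empirical law solves (a) when $\eta$ is small enough. ∎

### A.3 Proofs for the statements in Section 5

#### A.3.1 Proof of Lemma 5

The function $h=\min\{1,M(3K/4)^{-k}g/\bar\rho(g)\}$ does not depend on $B$. Fix $x\in\mathcal X$, and condition on $x$ being a cell.

Each $B_j$ is then a uniform subset of $[K]\setminus\{x_j\}$. So the average of $U_x$ over $B$ is uniform on $(K-1)^k$ points of $\mathcal Y$. Since $|\mathcal Y|=\binom K2^k$, its density with respect to $\bar\rho$ is at most $(K/2)^k$. Consequently

$$\mathbb E\,U_x(h)\le M\,(3K/4)^{-k}(K/2)^k=M(2/3)^k.$$

Replacing one element of one $B_j$ changes $U_x(h)$ by at most $4/K$. Reveal the $kK/4$ elements one at a time. Two possible values of the next element can be coupled so that the final sets differ in at most one element, so the Doob martingale has increments at most $4/K$. By Azuma's inequality,

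$$\mathbb P\big(U_x(h)>\mathbb E\,U_x(h)+t\big)\le\exp\Big(-\frac{t^2K}{8k}\Big).$$

Take $t=(2/3)^k$, and apply a union bound over the $K^k$ points $x$. ∎

#### A.3.2 Proof of Theorem 2

**The values are separated.** Fix $B$. A point $y$ in the support of $\rho$ determines its cell $x(y)$, since exactly one of the two labels in block $j$ lies outside $B_j$. Let $x$ be any cell. In a block where $x_j\ne x(y)_j$, the three labels involved are distinct, so (8) gives

$$\langle e_{x(y)_j}-e_{x_j},\ e_{x(y)_j}+e_{t_j}\rangle\ge60d-30d.$$

We can therefore write

$$c(x,y)=\tfrac12|x|^2+\Big(\tfrac12|y|^2-\langle x(y),y\rangle\Big)+\langle x(y)-x,\,y\rangle,$$

where the last term is zero if $x=x(y)$ and at least $30d$ otherwise.

By Fact 1, with high probability in either ensemble, the first two terms integrate under $\mu$ and $\hat\kappa$ to $\theta(B)+o(1)$, where $\theta(B)$ depends only on $B$. Under $\mathfrak E_1$, matching each cell to its codeword makes the last term vanish. Under $\mathfrak E_2$, at least a third of the cells are unoccupied with high probability, so it contributes at least $10d$.

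Replacing $\hat\kappa$ by $\nu_\kappa$ changes $\mathrm{OT}_0$ by $O(1/d)\cdot\max c=o(d)$. The entropy term of any coupling is at most $\log|\mathcal X|=k^2\log4\le d$. Thus, with high probability and uniformly in $B$,

$$\mathrm{OT}_\varepsilon(\mu,\nu)\le\theta(B)+2d\ \text{ under }\mathfrak E_1,\qquad\mathrm{OT}_\varepsilon(\mu,\nu)\ge\theta(B)+9d\ \text{ under }\mathfrak E_2.\tag{13}$$

**Answers can be made short.** Let $\tau=1.02^{-k}$. For $\nu$, use the $(\tau/3)$-oracle of Lemma 1 with $n=1.1^k$. Since $\nu\ge\bar\rho/(3d)$,

$$\nu(g)\in\Big[\frac{\max_{\mathcal Y}g}{3d|\mathcal Y|},\ \max_{\mathcal Y}g\Big].$$

Clip $\widehat Z$ to this interval, and round it down to a power of $1+\tau/3$. The result is a $\tau$-oracle.

For $\mu$, return an exact sample and $\mu(g)$ rounded down to a power of $1+\tau$. Whatever $B$ is, $\mu(g)$ lies in $[g(x)/|\mathcal X|,\,g(x)]$ for some $x\in\mathcal X$.

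In both cases the answer belongs to a set of size $e^{O(d)}$ that is determined by the query alone.

**All queries are masked.** Fix the random seed of an algorithm that makes $q\le1.02^k$ queries. Over all possible sequences of answers, it can submit at most $e^{O(qd)}$ different weights. This collection does not depend on $B$. By Lemma 5, the probability that one of them fails to be $(nd,\,2nd(2/3)^k)$-masked is at most

$$\exp\Big(O(qd)-\frac{(16/9)^k}{8k}\Big)=o(1).$$

**Conclusion.** Fix a $B$ for which all these weights are masked. The source is the same in both ensembles, so its oracle can be regarded as part of the algorithm. So can the clipping and rounding. By Lemma 1 and Fact 1, the output laws under the two ensembles are within total variation distance

$$8d^2\big(1.02^2\cdot1.1^2\cdot\tfrac23\big)^k+288\Big(\frac{1.02^3}{1.1}\Big)^k+o(1)=o(1).$$

Average over the seed and $B$. Even a test that is given $B$ and the output then has advantage $o(1)$ in distinguishing the ensembles. By (13), comparing an estimate of the required accuracy with $\theta(B)+5d$ would give advantage at least $\frac13-o(1)$.

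This contradiction proves the theorem, since $1.02^k\ge e^{\alpha\sqrt d}$ for a universal $\alpha>0$ and all large $d$. ∎
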